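\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem*{mainthm}{Theorem 1}
\newtheorem*{maincor}{Corollary 1}
\newcommand{\E}{\mathbb{E}}

\title{A Random Exchange Proof for Knapsack Constrained\\ Contextual Submodular List Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the reduction of \citet{zhou2013} from submodular list prediction under a knapsack constraint to online learning, and prove its $(1-1/e)$ guarantee by a single exchange: delete a random suffix of the learner's list and append the benchmark list. The algorithm's weights are, up to scale, the probabilities of the possible cuts, so linearity of expectation replaces the usual greedy recurrence. The algorithm and the benchmark are unchanged.
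\end{abstract}

\section{Introduction}

A summary, a page of advertisements and a set of recommendations are all lists that must fit in limited space, and in which similar items add little to one another. Their quality is commonly modeled by a monotone submodular reward. When this reward is known only on training instances, one can train a policy to imitate greedy selection. CONSEQOPT \citep{dey2012} does so with one policy per position, and SCP \citep{ross2013} with one policy for all positions. \citet{zhou2013} extended both to items of unequal length. Their main theorem says that the learned policies earn a $1-1/e$ fraction of the reward of a randomized list of policies, up to the learner's average regret and a sampling error.

Their proof follows the pattern of \citet{nemhauser1978}, with additive errors as in \citet{streeter2008} and \citet{ross2013}. It bounds the gap to the benchmark at each prefix by a sum of marginal benefits, introduces an error term for each step, derives a recurrence for the gaps, and unrolls it. The shortest form of this argument that we know multiplies the one-step inequalities by weights chosen so that the intermediate rewards cancel; see \citet{nikolaou2026} for a recent instance with unit lengths. The analysis of knapsack greedy by \citet{kulik2021} uses the continuous counterpart, a differential inequality.

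In contrast, we do not track the learner's progress toward the benchmark. We take the finished list and modify it once. Mark each item with probability equal to its share of the budget, cut the list just before the last mark, and append the benchmark list. Some item is marked with probability at least $1-1/e$, so the new list has at least that fraction of the benchmark's expected reward. Adding up what the deleted items lose and what the appended items gain bounds the expected improvement by the learner's excess loss.

This argument needs no one-step gap inequality, no error terms, no recurrence or cancellation between weights, and no separate lemma on randomized lists. It also says what the weights and the constant are: they give the probability of each cut, and a bound on the probability that there is a cut at all. The final passage from training states to their distribution uses the Azuma--Hoeffding inequality, as in \citet{zhou2013}.

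The closest idea that we know is due to \citet{chakrabarty2023}, who certify the greedy algorithm under a cardinality constraint by a dual solution that is a distribution over its prefixes. Our cut also defines a distribution over prefixes. What we add is the exchange, in which the same independent marks account for both the learner's and the benchmark's terms in the regret, for arbitrary lists and unequal lengths.\footnote{Other ingredients are familiar as well. Exchange arguments are standard in local search \citep{nemhauser1978,filmus2014}, and \citet{ganz2026} obtain $1-1/e$ from an algorithm that swaps single items at random times. Reading a discount factor as a survival probability is standard in reinforcement learning \citep{kakade2002}, as is handing control to an expert at a random time in imitation learning \citep{ross2014}. Keeping an item with probability inverse to its length goes back to \citet{streeter2008}.}

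\section{Background}

Fix an integer budget $W\ge 1$ and a finite set $S$ of items with lengths $1\le \ell(s)\le W$. Lists may repeat items. We write $\oplus$ for concatenation, $\ell(L)$ for the total length of a list $L$, and $L_i$ for its first $i$ items. A reward $f$ maps lists to $[0,1]$, has $f(\emptyset)=0$, and satisfies, for all lists $A,B$ and items $s$:
\begin{enumerate}
\item \textbf{Submodularity:} $f(A\oplus B\oplus s)-f(A\oplus B)\le f(A\oplus s)-f(A)$.
\item \textbf{Monotonicity:} $f(A\oplus B)\ge\max\{f(A),f(B)\}$.
\end{enumerate}
The normalized benefit of $s$ after $L$ is
\[
b(s\mid L)=\frac{f(L\oplus s)-f(L)}{\ell(s)}.
\]
The \emph{randomization} $\tilde B$ of a list $B$ keeps each entry $o$ independently with probability $1/\ell(o)$, in the original order.

\section{Contextual Submodular Sequence Prediction}

States $x_1,\dots,x_T$ are drawn independently from a distribution $D$. Each state $x$ has its own items and reward $f_x$, with normalized benefit $b(\cdot\mid\cdot,x)$. A policy in the class $\Pi$ chooses an item $\pi(x,L)$ from the features of a state and a partial list. We write $\pi(x)$ if it ignores the list.

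\subsection{Algorithm}

We recall Algorithm 1 of \citet{zhou2013}. Before seeing $x_t$, the learner holds a predictor $\pi^t$, possibly randomized. This is a single policy for SCP and a sequence of policies for CONSEQOPT. Round $t$ has three steps.
\begin{enumerate}
\item Run $\pi^t$ on $x_t$, appending items $s_{t,1},s_{t,2},\dots$ until the list $L_t$ has $\ell(L_t)\ge W$.\footnote{\citet{zhou2013} use this stopping rule and the bounds on $\ell(s)$ implicitly. They need $1/\ell(s)$ to be a probability and $1-\ell(s)/W$ to be nonnegative. They also use $e^{-\ell(L_t)/W}\le 1/e$, and note that the last item may overflow the budget. Discarding that item would make the theorem false. Take $W=10$, a worthless item of length $2$, and an item of length $9$ and reward $1$. A learner that proposes them in this order would earn $0$ with $R/T=2/9$. Ten copies of the second item give $(1-1/e)F(\tilde L^*_\pi)\ge(1-1/e)^2>2/9$.}
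\item For each position $i$, form a cost-sensitive example from the features of $(x_t,L_{t,i-1})$, with costs and weight
\begin{align*}
c_{ti}(s)&=\max_{s'}b(s'\mid L_{t,i-1},x_t)-b(s\mid L_{t,i-1},x_t),\\
w_{ti}&=\ell(s_{t,i})\prod_{j=i+1}^{|L_t|}\Bigl(1-\frac{\ell(s_{t,j})}{W}\Bigr).
\end{align*}
\item Pass the examples to the online learner, which returns $\pi^{t+1}$.
\end{enumerate}

\subsection{Theoretical Guarantees}

In round $t$, the loss incurred by the learner and the loss of a policy $\pi\in\Pi$ are
\[
\ell_t(\pi^t)=\sum_i w_{ti}\,c_{ti}(s_{t,i}),
\qquad
\ell_t(\pi)=\sum_i w_{ti}\,c_{ti}\bigl(\pi(x_t,L_{t,i-1})\bigr).
\]
The regret is $R=\sum_t\ell_t(\pi^t)-\inf_{\pi\in\Pi}\sum_t\ell_t(\pi)$.\footnote{CONSEQOPT runs one learner per position. The sum of their regrets is at least $R$, since each may be compared with the same $\pi$. Theorem 1 therefore also holds with that sum in place of $R$.}

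Let $F(\cdot)$ denote the expected reward of a predictor, over a fresh state $x\sim D$ and the predictor's own randomness. The uniform mixture $\overline\pi$ of $\pi^1,\dots,\pi^T$ has $F(\overline\pi)=\frac1T\sum_tF(\pi^t)$. As the benchmark, fix any list $L^*_\pi=(\pi^*_1,\dots,\pi^*_W)$ of policies in $\Pi$ that depend only on the state, for instance an optimal one. The predictor $\tilde L^*_\pi$ outputs the randomization of $(\pi^*_1(x),\dots,\pi^*_W(x))$.

\begin{mainthm}
For every $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
F(\overline\pi)\ \ge\ (1-1/e)\,F(\tilde L^*_\pi)-\frac RT-\sqrt{\frac{2\ln(1/\delta)}{T}}.
\]
\end{mainthm}

This is Theorem 1 of \citet{zhou2013}, with the last term halved. The saving comes only from using the range form of the Azuma--Hoeffding inequality. Nothing is assumed about the update rule, so the theorem covers both SCP and CONSEQOPT. The complete proof is in the appendix.

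\subsubsection{Convex Surrogate Loss Functions}

Their corollary for surrogate losses carries over. Suppose that the learner is trained on convex losses $C_t$ and has regret $\tilde R$ on them. Their convex optimization gap is
\[
\mathcal G=\frac1T\Bigl[\sum_t\bigl(\ell_t(\pi^t)-C_t(\pi^t)\bigr)+\inf_{\pi\in\Pi}\sum_tC_t(\pi)-\inf_{\pi\in\Pi}\sum_t\ell_t(\pi)\Bigr].
\]

\begin{maincor}
Theorem 1 holds with $R/T$ replaced by $\tilde R/T+\mathcal G$.
\end{maincor}

\clearpage
\section*{Appendix - Proofs of Theoretical Results}

\subsection*{Preliminaries}

The only outside result we use is the Azuma--Hoeffding inequality \citep[Lemma A.7]{cbl2006}, in the following form. If $Z_1,\dots,Z_T\in[-1,1]$ are adapted to a filtration $(\mathcal F_t)_{t=0}^T$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:azuma}
\sum_{t=1}^T\E[Z_t\mid\mathcal F_{t-1}]\ \le\ \sum_{t=1}^TZ_t+\sqrt{2T\ln(1/\delta)}.
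\end{equation}

\begin{lemma}[Random exchange]\label{lem:exchange}
Let $L=(s_1,\dots,s_n)$ have $\ell(L)\ge W$, and put $w_i=\ell(s_i)\prod_{j>i}(1-\ell(s_j)/W)$. For every list $B=(o_1,\dots,o_W)$,
\[
(1-1/e)\,\E f(\tilde B)-f(L)\ \le\ \frac1W\sum_{k=1}^W\sum_{i=1}^n w_i\,b(o_k\mid L_{i-1})-\sum_{i=1}^n w_i\,b(s_i\mid L_{i-1}).
\]
\end{lemma}

\begin{proof}
Mark each position $j$ of $L$ with probability $\ell(s_j)/W$, independently of the other positions and of $\tilde B$. Delete items one at a time from the end of $L$, up to and including the last marked one, and then append the items of $\tilde B$ one at a time. If there is no mark, delete everything and append nothing. Call the result $H$.

There is no mark with probability $\prod_j(1-\ell(s_j)/W)\le e^{-\ell(L)/W}\le 1/e$. Otherwise $H$ ends with $\tilde B$. By monotonicity and independence,
\[
\E f(H)\ge(1-1/e)\,\E f(\tilde B).
\]
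It remains to bound $\E f(H)-f(L)$, which is the expected total change in reward.
\begin{itemize}
\item \emph{Deletions.} Item $s_i$ is deleted exactly when no later position is marked, which has probability $w_i/\ell(s_i)$. Its deletion turns $L_i$ into $L_{i-1}$. The expected loss is thus $w_i\,b(s_i\mid L_{i-1})$.
\item \emph{Insertions.} The last mark is at $i$ with probability $w_i/W$, and independently $o_k$ is kept with probability $1/\ell(o_k)$. When both happen, $o_k$ is appended to a list that begins with $L_{i-1}$, so by submodularity it gains at most $f(L_{i-1}\oplus o_k)-f(L_{i-1})$. The pair $(i,k)$ thus contributes an expected gain of at most $\frac1W\,w_i\,b(o_k\mid L_{i-1})$.
\end{itemize}
Summing the gains and subtracting the losses gives the right-hand side.
\end{proof}

\subsection*{Proofs of Main Results}

\begin{proof}[Proof of Theorem 1]
Let $V(x)$ be the expected reward of $\tilde L^*_\pi$ in state $x$, and set
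\[
Z_t=(1-1/e)\,V(x_t)-f_{x_t}(L_t)\in[-1,1].
\]
Apply Lemma~\ref{lem:exchange} to $f_{x_t}$, the realized list $L_t$, and $o_k=\pi^*_k(x_t)$. The maximum in $c_{ti}$ cancels in a difference of costs, so the lemma reads $Z_t\le\frac1W\sum_k\bigl(\ell_t(\pi^t)-\ell_t(\pi^*_k)\bigr)$. Each $\pi^*_k$ lies in $\Pi$, so summing over $t$ gives $\sum_tZ_t\le R$ on every run.

Let $\mathcal F_{t-1}$ be the history before $x_t$ is drawn. It determines $\pi^t$ and is independent of $x_t$, so $\E[Z_t\mid\mathcal F_{t-1}]=(1-1/e)F(\tilde L^*_\pi)-F(\pi^t)$. Dividing \eqref{eq:azuma} by $T$ gives, with probability at least $1-\delta$,
\[
(1-1/e)\,F(\tilde L^*_\pi)-F(\overline\pi)\ \le\ \frac RT+\sqrt{\frac{2\ln(1/\delta)}{T}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary 1]
Theorem 1 holds for any update rule, and the definitions give $R/T=\tilde R/T+\mathcal G$, as \citet{zhou2013} observed.
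\end{proof}

\end{document}
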